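\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\hw}{\hat{\mathbf{w}}_p}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\KLp}{KL_+(\hat{E}_{Q,S}\|E_{Q,\cD})}

\begin{document}

\title{A Short Proof of the Multi-view PAC-Bayes Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the multi-view
PAC-Bayes bounds of Sun, Shawe-Taylor and Mao, with the original
constants. The quantity being bounded does not depend on the prior, so
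their view agreement prior can be replaced by a spherical Gaussian. For
the first and main bound, what remains is to check that the additional
terms have a nonnegative sum, and this follows from
$(1+a)^{1/d}\leq 1+a/d$. The Minkowski determinant theorem, McDiarmid's
inequality and the union bound all drop out of its proof. The argument
covers all posteriors at once, as the statement requires, whereas the
original concentration step treats one posterior at a time. We derive
the other seven bounds from the same starting point.
\end{abstract}

\section{Introduction}

In multi-view learning every example comes with several descriptions,
such as the text of a web page and the text of the links pointing to it.
Many algorithms train one predictor per view and penalize disagreement
between the predictors. It is natural to ask for generalization bounds
in which this disagreement appears.

PAC-Bayes theory \citep{McAllester99,Seeger02,Langford05} bounds the
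error of a posterior distribution over classifiers through its
divergence from a prior. \citet{Langford02} applied it to linear
classifiers by taking both distributions to be spherical Gaussians.
\citet{Ambroladze07} learned the center of the prior from held-out data,
and \citet{Parrado12} also considered a center defined by the data
distribution.

\citet{Sun17} carried this analysis over to two views and stated eight
bounds. Their first bound (Theorem~5 of the arXiv version) is the model
for the next three, and we refer to it as the main theorem. Its proof
uses a prior whose covariance encodes view agreement under the unknown
data distribution. The divergence from this prior is calculated, its
logarithmic determinant is relaxed by the Minkowski determinant theorem,
and two unknown expectations are estimated by McDiarmid's inequality. A
union bound then combines these estimates with the general PAC-Bayes
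theorem.

Later work has developed other multi-view bounds. \citet{Goyal17} and
\citet{Hennequin24} studied majority votes with a hierarchy of
distributions over views and voters, and \citet{Sun22} combined view
consistency with algorithmic stability. We know of no other proof of the
main theorem.

Our proof rests on the observation that the left side of the bound
involves the posterior alone, so that any prior may be used to prove it.
We use the standard Gaussian, which leaves nothing to estimate. The
result is the classical single-view bound, and a scalar inequality shows
that the multi-view bound is larger on every sample. The classical bound
and the method of proving it are due to the authors cited above. We
include its proof so that no PAC-Bayes theorem is assumed. Our
contribution is the comparison, together with a similar one for priors
that are not centered at the origin.

This route also settles a point about quantifiers. The main theorem
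asserts that one event of probability at least $1-\delta$ serves all
posteriors. The original proof applies McDiarmid's inequality to a
statistic that depends on the posterior, and so, as written, it produces
an event for each fixed posterior. Our event is defined before a
posterior is chosen.

The paper proceeds as follows. Section~\ref{secPB} proves the bound for
spherical Gaussians, and Section~\ref{secFirst} deduces the main theorem
and its dimension-free companion. The entire proof of the main theorem
consists of Theorems~\ref{thmPB} and~\ref{thmPos} and the subtraction in
Appendix~\ref{appB1}. Sections~\ref{secSecond}, \ref{secSep}
and~\ref{secSSL} treat the remaining six bounds, and
Section~\ref{secCon} concludes.

\section{PAC-Bayes Bound for Spherical Gaussians}
\label{secPB}

Let $\cD$ be a distribution of pairs
$(\bx,y)\in\mathbb{R}^d\times\{-1,1\}$, and let
$S=\{(\bx_i,y_i)\}_{i=1}^m\sim\cD^m$. A vector $\bu$ defines the
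classifier $c_\bu(\bx)=\mathrm{sign}(\bu^\top\bx)$, with any fixed
convention for $\mathrm{sign}(0)$. Its true and empirical errors are
\[
e_\cD(\bu)=Pr_{(\bx,y)\sim\cD}(c_\bu(\bx)\neq y),\qquad
\hat e_S(\bu)=\frac1m\sum_{i=1}^m I(c_\bu(\bx_i)\neq y_i).
\]
Throughout the paper, $\bw$ denotes a unit vector, $\mu$ a real number,
and the posterior is
\[
Q=\cN(\mu\bw,\bI).
\]
Its average errors are $E_{Q,\cD}=\E_{\bu\sim Q}\,e_\cD(\bu)$ and
$\hat E_{Q,S}=\E_{\bu\sim Q}\,\hat e_S(\bu)$. The binary relative entropy
\[
kl(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},
\]
with the usual boundary conventions, is nonnegative and jointly convex
on $[0,1]^2$. We set $KL_+(q\|p)=kl(q\|p)$ if $p>q$ and $KL_+(q\|p)=0$
otherwise. All bounds are written after multiplication by the sample
size.

The following theorem is classical \citep{Langford02,Langford05}. The
proof is the usual binomial moment and change of measure argument
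\citep{Seeger02,Maurer04}, in which the change of measure is now just a
translation.

\begin{theorem}[Spherical PAC-Bayes bound]
\label{thmPB}
Let $\delta\in(0,1]$, and fix a vector $\bu_0$, which may depend on
$\cD$ but not on $S$. With probability at least $1-\delta$ over
$S\sim\cD^m$,
\[
\forall\bw,\mu:\quad m\,\KLp\leq
\frac12\|\mu\bw-\bu_0\|^2+\ln\frac{m+1}{\delta}.
\]
\end{theorem}

\begin{proof}
Put $F(\bu)=m\,kl(\hat e_S(\bu)\|e_\cD(\bu))$. For fixed $\bu$, the
number of training errors is binomial with parameters $m$ and
$p=e_\cD(\bu)$. If $0<p<1$, the powers of $p$ and $1-p$ cancel and
\[
\E_S\,e^{F(\bu)}=\sum_{k=0}^m\binom mk\Big(\frac km\Big)^k
\Big(1-\frac km\Big)^{m-k}\leq m+1,
\]
because each summand is a binomial probability. If $p\in\{0,1\}$, the
expectation is $1$. Let $\bg\sim\cN(\mathbf0,\bI)$ and
$Z=\E_\bg\,e^{F(\bu_0+\bg)}$. Exchanging expectations gives
$\E_SZ\leq m+1$, so by Markov's inequality $Z\leq(m+1)/\delta$ with
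probability at least $1-\delta$.

Fix such a sample. Given any $\bw$ and $\mu$, put $\bh=\mu\bw-\bu_0$.
The substitution $\bg\mapsto\bg+\bh$ in the Gaussian integral gives
\begin{equation}
Z=\E_\bg\exp\Big\{F(\mu\bw+\bg)-\bh^\top\bg-\frac12\|\bh\|^2\Big\}.
\label{eqShift}
\end{equation}
Since $\E_\bg[\bh^\top\bg]=0$, Jensen's inequality, first for the
exponential and then for $kl$, yields
\[
\ln Z+\frac12\|\bh\|^2\;\geq\;\E_\bg F(\mu\bw+\bg)
\;\geq\; m\,kl(\hat E_{Q,S}\|E_{Q,\cD})\;\geq\; m\,\KLp.\qedhere
\]
\end{proof}

The proof also applies to a separable kernel feature space. Identify the
space with $\ell^2$, let $\bg$ be a sequence of independent standard
normal variables, and read $\bg^\top\bx$ as the almost surely convergent
series $\sum_jg_jx_j$. Then (\ref{eqShift}) is an instance of the
Cameron--Martin formula \citep{Bogachev98}, which states that
$\E\,\Phi(\bg)=\E[\Phi(\bg+\bh)e^{-\bh^\top\bg-\|\bh\|^2/2}]$ for
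$\bh\in\ell^2$ and measurable $\Phi\geq0$. Hence the bounds below that
do not involve $d$ hold in this setting as well.

\section{The First Two Multi-view PAC-Bayes Bounds}
\label{secFirst}

Now let $\bx=[\bx_{(1)}^\top,\bx_{(2)}^\top]^\top$ be the concatenation
of two views, and put $\tx=[\bx_{(1)}^\top,-\bx_{(2)}^\top]^\top$. Thus
$\bw^\top\tx$ is the difference between the outputs of the two views.
Let $\sigma>0$, and assume that $R=\sup\|\tx\|=\sup\|\bx\|$ is finite.
\citet{Sun17} start from the prior
\begin{equation}
P(\bu)\propto\exp\Big\{-\frac12\|\bu\|^2
-\frac1{2\sigma^2}\E\big[(\bu^\top\tx)^2\big]\Big\}.
\label{eqPrior}
\end{equation}
Their first two bounds refer to this prior only through the number
$\sigma$. They are expressed in terms of the statistics
\begin{align*}
f_m&=\frac1m\sum_{i=1}^m\Big|\bI+\frac{\tx_i\tx_i^\top}{\sigma^2}\Big|^{1/d},\\
H_m&=\frac1m\sum_{i=1}^m\big[\tx_i^\top\tx_i+\mu^2(\bw^\top\tx_i)^2\big],\\
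\tilde f&=\frac{H_m}{\sigma^2}
-\frac1m\sum_{i=1}^m\ln\Big|\bI+\frac{\tx_i\tx_i^\top}{\sigma^2}\Big|,
\end{align*}
where $|\cdot|$ is the determinant, and the nonnegative constants
\[
\kappa=\sqrt[d]{(R/\sigma)^2+1}-1,\qquad
\epsilon_k=\sqrt{\frac1{2m}\ln\frac k\delta}\quad(k=2,3,4).
\]
We write $[\cdot]_+=\max(\cdot,0)$ and take $\ln0=-\infty$. The next two
inequalities are all that we need to know about these statistics.

\begin{theorem}
\label{thmPos}
For every sample, all $\bw$ and $\mu$, and all $t\geq0$,
\begin{align}
\frac{H_m}{2\sigma^2}-\frac d2\ln[f_m-t]_+&\geq0,\label{eqPos1}\\
\tilde f&\geq0.\label{eqPos2}
\end{align}
\end{theorem}

\begin{proof}
Let $a_i=\|\tx_i\|^2/\sigma^2$, and let $\bar a$ be the average of the
$a_i$, so that $\bar a\leq H_m/\sigma^2$. As $\tx_i\tx_i^\top$ has rank
at most one, the $i$th determinant equals $1+a_i$. Bernoulli's
inequality $(1+a)^{1/d}\leq1+a/d$ gives
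\[
[f_m-t]_+\leq f_m\leq1+\bar a/d\leq e^{\bar a/d},
\]
and taking logarithms proves (\ref{eqPos1}). Averaging
$\ln(1+a_i)\leq a_i$ proves (\ref{eqPos2}).
\end{proof}

Adding (\ref{eqPos1}) to Theorem~\ref{thmPB} with $\bu_0=\mathbf0$ gives
the main theorem. The terms are matched in Appendix~\ref{appB1}.

\begin{theorem}[Multi-view PAC-Bayes bound 1]
\label{thmB1}
Let $\delta\in(0,1]$. With probability at least $1-\delta$ over
$S\sim\cD^m$, simultaneously for all $\bw$ and $\mu$,
\begin{align*}
m\,\KLp\leq{}&-\frac d2\ln[f_m-\kappa\epsilon_3]_++\frac{H_m}{2\sigma^2}
+\frac{(1+\mu^2)R^2}{2\sigma^2}\,\epsilon_3\\
&+\frac{\mu^2}2+\ln\frac{m+1}{\delta/3}.
\end{align*}
\end{theorem}

Adding (\ref{eqPos2}) instead gives the dimension-free version, as shown
in Appendix~\ref{appB2}.

\begin{theorem}[Multi-view PAC-Bayes bound 2]
\label{thmB2}
Let $\delta\in(0,1]$. With probability at least $1-\delta$ over
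$S\sim\cD^m$, simultaneously for all $\bw$ and $\mu$,
\[
m\,\KLp\leq\frac{\tilde f}2
+\frac12\Big(\frac{(1+\mu^2)R^2}{\sigma^2}
+\ln\Big(1+\frac{R^2}{\sigma^2}\Big)\Big)\epsilon_2
+\frac{\mu^2}2+\ln\frac{m+1}{\delta/2}.
\]
\end{theorem}

Both theorems hold on the event of Theorem~\ref{thmPB}, which does not
involve $\sigma$. So $\sigma$ may also be chosen after seeing the sample.

The proof shows that, for a given posterior, neither bound is ever
tighter than the single-view bound on the concatenated features.
\citet{Sun17} observed in experiments that the best single-view bound
was usually tighter on real data. Their tables evaluate the two kinds of
bound on differently trained classifiers, so the entries that go the
other way do not conflict with this comparison.

\section{Two Multi-view PAC-Bayes Bounds with a Shifted Center}
\label{secSecond}

The third and fourth bounds involve a parameter $\eta>0$ and the vectors
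\[
\bw_p=\E_{(\bx,y)\sim\cD}[y\bx],\qquad
\hw=\frac1m\sum_{i=1}^my_i\bx_i.
\]
For $\mu>0$ and $k=2,3,4$, define
\begin{gather*}
\Delta=\|\eta\hw-\mu\bw\|,\qquad
\rho_k=\frac{\eta R}{\sqrt m}\Big(2+\sqrt{2\ln\frac k\delta}\Big),\\
B_k=\frac12(\rho_k+\Delta+\mu)^2-\eta\mu\,\bw^\top\hw
+\frac{\mu^2}2+\ln\frac{m+1}{\delta/k}.
\end{gather*}
Clearly $B_2\leq B_3\leq B_4$.

We again use a spherical prior, now centered at $\eta\bw_p$. To locate
this center we need one application of the inequality of
\citet{McDiarmid89}. It states that if a function $\varphi$ of $m$
independent variables changes by at most $b$ when one variable is
replaced, then $\varphi\leq\E\varphi+b\sqrt{(m/2)\ln(1/\delta')}$ with
probability at least $1-\delta'$, for each $\delta'\in(0,1]$. The
intermediate inequality (\ref{eqExp}) below is the expectation-prior
bound of \citet{Parrado12}, and we derive it in the same way.

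\begin{theorem}
\label{thmCenter}
Fix $\eta>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$
over $S\sim\cD^m$, we have $m\,\KLp\leq B_2$ for all $\bw$ and all
$\mu>0$.
\end{theorem}

\begin{proof}
Replacing one example changes $\varphi=\|\hw-\bw_p\|$ by at most $2R/m$.
By independence,
$(\E\varphi)^2\leq\E\varphi^2=(\E\|\bx\|^2-\|\bw_p\|^2)/m\leq R^2/m$.
Hence $\eta\varphi\leq\rho_2$ with probability at least $1-\delta/2$,
and then $\|\mu\bw-\eta\bw_p\|\leq\rho_2+\Delta$ for all $\bw$ and
$\mu$. Apply Theorem~\ref{thmPB} with $\bu_0=\eta\bw_p$ and $\delta/2$
in place of $\delta$. By the union bound, with probability at least
$1-\delta$,
\begin{equation}
\forall\bw,\mu:\quad m\,\KLp\leq
\frac12(\rho_2+\Delta)^2+\ln\frac{m+1}{\delta/2}.
\label{eqExp}
\end{equation}
Expanding the square in $B_2$ shows that $B_2$ minus the right side of
(\ref{eqExp}) equals
\[
\mu\rho_2+\mu\big[\Delta-\bw^\top(\eta\hw-\mu\bw)\big].
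\]
For $\mu>0$ this is nonnegative by the Cauchy--Schwarz inequality.
\end{proof}

Adding (\ref{eqPos1}) or (\ref{eqPos2}) now gives the next two theorems.
The terms are matched in Appendix~\ref{appB34}.

\begin{theorem}[Multi-view PAC-Bayes bound 3]
\label{thmB3}
Fix $\eta>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$
over $S\sim\cD^m$, simultaneously for all $\bw$ and all $\mu>0$,
\begin{align*}
m\,\KLp\leq{}&-\frac d2\ln[f_m-\kappa\epsilon_4]_+
+\frac12(\rho_4+\Delta+\mu)^2+\frac{\hat H_m}{2\sigma^2}\\
&+\frac{R^2+\mu^2R^2+4\eta\mu\sigma^2R}{2\sigma^2}\,\epsilon_4
+\frac{\mu^2}2+\ln\frac{m+1}{\delta/4},
\end{align*}
where $\hat H_m=H_m-2\eta\mu\sigma^2\,\bw^\top\hw$.
\end{theorem}

\begin{theorem}[Multi-view PAC-Bayes bound 4]
\label{thmB4}
Fix $\eta>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$
over $S\sim\cD^m$, simultaneously for all $\bw$ and all $\mu>0$,
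\begin{align*}
m\,\KLp\leq{}&\frac12(\rho_3+\Delta+\mu)^2+\frac{\tilde H_m}2
+\frac{\mu^2}2+\ln\frac{m+1}{\delta/3}\\
&+\frac{R^2+4\eta\mu\sigma^2R+\mu^2R^2
+\sigma^2\ln(1+R^2/\sigma^2)}{2\sigma^2}\,\epsilon_3,
\end{align*}
where $\tilde H_m=\tilde f-2\eta\mu\,\bw^\top\hw$.
\end{theorem}

The original statements of these two bounds fix $\bw$ and $\mu$, as well
as $\eta$, before the sample is drawn. The versions above also apply to
a posterior learned from $S$.

\section{Multi-view PAC-Bayes Bounds with Separate Training Data}
\label{secSep}

The fifth and sixth bounds set aside a subset $T$ of $r<m$ examples,
with indices chosen independently of the data, and compute a vector
$\bw_T$ from it. For the fifth bound,
$\bw_T=(\E_T[\tx\tx^\top])^{-1}\E_T[y\bx]$, where $\E_T$ is the average
over $T$ and the inverse is assumed to exist. For the sixth, $\bw_T$ is
the weight vector of a multi-view support vector machine trained on $T$.
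As in the original, the bound is applied to the other $m-r$ examples.
The prior is already spherical here, and the argument is that of
\citet{Ambroladze07}. We record it only for completeness.

\begin{theorem}[Multi-view PAC-Bayes bounds 5 and 6]
Fix $\eta>0$ and $\delta\in(0,1]$, and let $\bw_T$ be any measurable
function of $T$. With probability at least $1-\delta$ over $S\sim\cD^m$,
\[
\forall\bw,\mu:\quad
(m-r)\,KL_+(\hat E_{Q,S\setminus T}\|E_{Q,\cD})\leq
\frac12\|\eta\bw_T-\mu\bw\|^2+\ln\frac{m-r+1}\delta.
\]
\end{theorem}

\begin{proof}
Condition on $T$, and apply Theorem~\ref{thmPB} to $S\setminus T$ with
$\bu_0=\eta\bw_T$.
\end{proof}

\section{Semi-supervised Multi-view PAC-Bayes Bounds}
\label{secSSL}

The last two bounds measure view agreement on a finite, nonempty set $U$
of unlabeled examples. Write $\E_U$ for the average over $U$. The set
enters both bounds through
\[
J_U=-\ln\Big|\bI+\frac{\E_U[\tx\tx^\top]}{\sigma^2}\Big|
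+\frac1{\sigma^2}\E_U\big[\tx^\top\tx+\mu^2(\bw^\top\tx)^2\big].
\]
If $\lambda_j\geq0$ are the eigenvalues of $\E_U[\tx\tx^\top]/\sigma^2$,
then
\begin{equation}
J_U\geq\sum_j\big(\lambda_j-\ln(1+\lambda_j)\big)\geq0.
\label{eqPos3}
\end{equation}
This holds for every $U$, so $U$ need not be independent of $S$.

\subsection{Center at the Origin}

Adding $J_U/2\geq0$ to the right side of Theorem~\ref{thmPB} with
$\bu_0=\mathbf0$ proves the following bound.

\begin{theorem}[Semi-supervised multi-view PAC-Bayes bound 1]
Let $\delta\in(0,1]$. With probability at least $1-\delta$ over
$S\sim\cD^m$, simultaneously for all $U$, $\bw$ and $\mu$,
\[
m\,\KLp\leq\frac{J_U+\mu^2}2+\ln\frac{m+1}\delta.
\]
\end{theorem}

\subsection{Shifted Center}

Starting from Theorem~\ref{thmCenter} instead, we obtain the last bound,
as shown in Appendix~\ref{appS2}.

\begin{theorem}[Semi-supervised multi-view PAC-Bayes bound 2]
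\label{thmS2}
Fix $\eta>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$
over $S\sim\cD^m$, simultaneously for all $U$, $\bw$ and $\mu>0$,
\begin{align*}
m\,\KLp\leq{}&\frac12(\rho_3+\Delta+\mu)^2+\frac{J_U+\mu^2}2+\bar S_m\\
&+\eta\mu R\sqrt{\frac2m\ln\frac3\delta}+\ln\frac{m+1}{\delta/3},
\end{align*}
where $\bar S_m=-\eta\mu\,\bw^\top\hw$.
\end{theorem}

\section{Conclusion}
\label{secCon}

We have derived all eight bounds of \citet{Sun17} from spherical
Gaussian priors. The main theorem needs only a binomial sum, a
translation, and the inequalities of Markov, Jensen and Bernoulli.

The proof also indicates what a tighter multi-view bound would require.
By Theorem~3 of \citet{Sun17}, which we have not used, the exact
divergence of $Q$ from the prior (\ref{eqPrior}) is $(J+\mu^2)/2$, where
$J$ is $J_U$ with the true expectation in place of $\E_U$. The argument
for (\ref{eqPos3}) gives $J\geq0$. Thus, while the posterior has
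identity covariance, even exact knowledge of this divergence would not
improve on the value $\mu^2/2$ given by the standard Gaussian. To
benefit from the prior (\ref{eqPrior}), one has to change the shape of
the posterior too.

\appendix

\section{Proof of Theorem~\ref{thmB1}}
\label{appB1}

By Theorem~\ref{thmPB} with $\bu_0=\mathbf0$, with probability at least
$1-\delta$,
\begin{equation}
\forall\bw,\mu:\quad m\,\KLp\leq\frac{\mu^2}2+\ln\frac{m+1}\delta.
\label{eqOrigin}
\end{equation}
The right side of Theorem~\ref{thmB1} minus that of (\ref{eqOrigin}) is
\[
\Big(\frac{H_m}{2\sigma^2}-\frac d2\ln[f_m-\kappa\epsilon_3]_+\Big)
+\frac{(1+\mu^2)R^2}{2\sigma^2}\,\epsilon_3+\ln3,
\]
which is positive by (\ref{eqPos1}).\qed

\section{Proof of Theorem~\ref{thmB2}}
\label{appB2}

The right side of Theorem~\ref{thmB2} minus that of (\ref{eqOrigin}) is
$\tilde f/2+\ln2$ plus a nonnegative multiple of $\epsilon_2$. This is
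positive by (\ref{eqPos2}).\qed

\section{Proof of Theorems~\ref{thmB3} and~\ref{thmB4}}
\label{appB34}

The right side of Theorem~\ref{thmB3} is
\[
B_4+\Big(\frac{H_m}{2\sigma^2}-\frac d2\ln[f_m-\kappa\epsilon_4]_+\Big)
\]
plus a nonnegative multiple of $\epsilon_4$. The right side of
Theorem~\ref{thmB4} is $B_3+\tilde f/2$ plus a nonnegative multiple of
$\epsilon_3$. By Theorem~\ref{thmPos} both are at least $B_2$, so both
bounds follow from Theorem~\ref{thmCenter}.\qed

\section{Proof of Theorem~\ref{thmS2}}
\label{appS2}

The right side equals $B_3+J_U/2+2\eta\mu R\epsilon_3$. By
(\ref{eqPos3}) it is at least $B_2$, so the bound follows from
Theorem~\ref{thmCenter}.\qed

\end{document}
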